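# Robust Screening Designs for Nominal Factors under Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening a nominal input of an expensive model requires a choice of which pairs of levels to compare. Song and Joseph (2026) posed this choice as a max-min problem over the unknown latent positions of the levels, and stated that the most even pair counts solve it under Brownian and Gaussian process models. We show that evenness is not sufficient, and we find the run sizes at which the Brownian statement holds. We then analyze the Gaussian process problem for all $m\ge5$ levels and $l\ge 6m/5$ base runs, using one design that does not depend on the kernel. For rough kernels such as the exponential, the design is exactly optimal under a mild separation condition, and the optimal value has a closed form. For smooth kernels such as the squared exponential, we obtain matching bounds with the sharp asymptotic constant. At a fixed number of runs per level and a fixed mean latent distance, the new design improves on the existing construction by a factor of order at least $m$ for these smooth kernels.

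## 1 Introduction

Expensive simulators and learning algorithms often have nominal inputs, such as a material or a type of solver. Before such a model is optimized, it is useful to learn from a few runs which inputs matter. A nominal input is detected only if the experiment compares levels that behave differently, and these levels are not known in advance. This article studies how to choose the comparisons.

One-factor-at-a-time (OFAT) screening of computer models goes back to Morris (1991). Xiao, Joseph, and Ray (2023) introduced maximum OFAT (MOFAT) designs for continuous factors, and Yu and Joseph (2026) studied space-filling versions. Song and Joseph (2026) treated nominal factors through the latent variable model of Zhang et al. (2020). Their Theorem 1 says that the worst-case sensitivity is maximized by pair counts that are minimal in the majorization order. This is asserted for Brownian motion and for every nonnegative decreasing correlation function.

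Pair counts form a multigraph, so several graph-theoretic literatures are relevant. Bailey and Cameron (2009) survey the link between Laplacian eigenvalues and optimal block designs. Alon (1997), Chen, Shi, and Trevisan (2020), and Räty, Sudakov, and Tomon (2023) study how large all the cuts of a graph can be, which is the question behind the Brownian criterion. Graphs whose only minimum cuts isolate a vertex are classical in network reliability (Bauer et al., 1985). These works concern criteria that are linear in cuts or spectral. We know of no earlier solution for the nonlinear criterion of a Gaussian process (GP).

In this work, we first show that the majorization theorem fails as stated. We then replace its GP part by a theorem that gives both a design and the max-min value. The design retains all three properties required by Song and Joseph (2026) and has an additional expansion property.

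Section 2 describes the criterion and the limits of majorization. Section 3 gives the main theorem and the construction. Section 4 compares the result with the existing design, and Section 5 lists what remains open. All proofs follow in the supplementary materials.

## 2 Background: MOFAT designs for nominal factors

### 2.1 The robust criterion

Consider one nominal factor with levels $1,\dots,m$. A design $w$ assigns to each pair of distinct levels the number $w(s,t)$ of OFAT comparisons between them, with $\sum_{s<t}w(s,t)=l$. We regard $w$ as a multigraph. For a nonempty proper set $S$ of levels, $w(\partial S)$ is the number of edges leaving $S$. This cut is *nontrivial* if $2\le |S|\le m-2$.

Level $s$ has an unknown position $z_s\in\mathbb R^2$, and we rescale the axes so that distance is Euclidean. Up to a constant factor, the worst-case expected numerator of the total Sobol' estimate is
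$$
\Psi(w)=\inf_{z\in\mathcal Z}\sum_{s<t}w(s,t)\,g(\|z_s-z_t\|),\qquad 
\mathcal Z=\Big\{z: c\le\sum_{s<t}\|z_s-z_t\|\le C\Big\},
$$
where $0<c<C$. Brownian motion gives $g(u)=u$, and a GP with isotropic correlation function $R$ gives $g=1-R$. The problem is to attain $\Psi^*=\max_w\Psi(w)$.

We assume that $R$ is nonnegative and nonincreasing, with $R(u)<1$ for $u>0$, and we write $g(\infty)=\lim_{u\to\infty} g(u)\le1$. Shrinking a configuration cannot increase the objective, so $C$ plays no role.

In both models, $g(\|z-z'\|)$ is a squared distance in the Hilbert space of square-integrable random variables. This has two standard consequences. First, $g(nu)\le n^2g(u)$ for positive integers $n$. Hence
$$
g(u)\ge \tfrac14 g(1)u^2\ \text{ on }[0,1],\qquad g(u)\le bu^2\ \text{ for all $u$ if }\lim_{u\to0}g(u)/u^2=b. \tag{1}
$$
Second, let $\lambda(w)$ be the second smallest Laplacian eigenvalue of a multigraph $w$ on $n$ levels (Fiedler, 1973). Then
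$$
\sum_{s<t}w(s,t)g(\|z_s-z_t\|)\ge\frac{\lambda(w)}n\sum_{s<t}g(\|z_s-z_t\|),
\qquad w(\partial S)\ge\frac{\lambda(w)}{n}|S|(n-|S|). \tag{2}
$$

For concave $g$, the inner problem has an explicit solution. The linear case is the familiar relation between $\ell_1$ metrics and sparsest cuts (Linial, London, and Rabinovich, 1995).

**Proposition 1.** *For every design,*
$$
\Psi(w)\le\min_S\ w(\partial S)\,g\!\left(\frac{c}{|S|(m-|S|)}\right),
$$
*with equality if $g$ is concave.*

### 2.2 Balanced designs

Call a multigraph *balanced* if its $\binom m2$ counts differ by at most one. Balanced designs are exactly those majorized by all other designs with the same $l$.

Song and Joseph (2026) attribute their theorem to Schur-concavity. The function $\Psi$ is concave and invariant under relabeling of the levels. However, relabelings produce all permutations of the counts only when $m\le3$. For $m=l=6$, two disjoint triangles and a hexagon are both balanced. The first has $\Psi=0$ and the second has $\Psi>0$, under every model above. In the Brownian case, the range of validity can be found exactly.

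**Proposition 2.** *Let $g(u)=u$, and write $l=q\binom m2+e$ with $0\le e<\binom m2$.*

*(a) All balanced designs are optimal if and only if $e\le m-2$ or $e=\binom m2-1$.*

*(b) If $m=3n$, $l=6n^2$, and $n$ is sufficiently large, then no balanced design is optimal.*

## 3 MOFAT designs for Gaussian process models

### 3.1 Maximization property for Gaussian processes

Put
$$
\delta=\lfloor 2l/m\rfloor,\qquad D=c/(m-1).
$$
Every design has a level of degree at most $\delta$. Placing that level at distance $D$ from all the others shows that $\Psi^*\le\delta g(D)$. A good design should make it more costly to separate any larger group of levels. This motivates the following property.

**Definition 1.** A balanced design $w^\circ$ is *expanding* if it contains a balanced multigraph $w\le w^\circ$ on the same levels, called its *core*, such that

- (E1) every degree of $w$ is $\delta$ or $\delta+1$;
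- (E2) $w(\partial S)\ge\delta\{1+\eta(|S|-1)\}$ whenever $1\le|S|\le m/2$;
- (E3) $(1-1/m)\lambda(w)\ge\delta-K_0\sqrt\delta$.

Here $\eta\in(0,1]$ and $K_0$ are the absolute constants of Proposition 3 below, which shows that expanding designs exist. The definition involves neither $R$ nor $c$.

For such a design, an unfavorable configuration has at most one remote level. It can bring that level closer by an amount $\rho$ if it spreads out the other levels to maintain the total distance. The trade-off is described by the one-dimensional problem
$$
F_a(\kappa)=\inf_{0\le\rho\le D}\big\{g(D-\rho)+\kappa\,m^{1-a}\rho^a\big\}.
$$

**Theorem 1.** *Let $g=1-R$, $m\ge5$, $l\ge6m/5$, and $c>0$, and let $w^\circ$ be an expanding design.*

*(a) (All kernels.) Suppose that $g(u)\ge b_1u^a$ on $[0,1]$ for some $b_1>0$ and $a\in[1,2]$. By (1), this always holds with $a=2$. Then*
$$
\delta F_a(\kappa_1)\le\Psi(w^\circ)\le\Psi^*\le\delta g(D).
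$$
*If also $g(u)\le b_2u^a$ for all $u$, then $\Psi^*\le\delta F_a(\kappa_2)$. The constants $\kappa_1,\kappa_2>0$ depend only on $R$ and $a$.*

*(b) (Rough kernels.) Suppose that $R$ is convex, or that $g(u)\ge b_1u$ on $[0,1]$ and $R'(u)\to0$ as $u\to\infty$. There is a $D_0$, depending only on $R$, such that for $D\ge D_0$,*
$$
\Psi(w^\circ)=\Psi^*=\Big\lfloor\frac{2l}m\Big\rfloor\Big\{1-R\Big(\frac c{m-1}\Big)\Big\}.
$$

*(c) (Smooth kernels.) Suppose that $g(u)/u^2\to b<\infty$ as $u\to0$, and let $\varepsilon\in(0,1)$. If $m$ and $\delta$ exceed a constant depending only on $R$ and $\varepsilon$, then for every $c$,*
$$
\delta F_2\Big((1-\varepsilon)\frac{24b}{\pi^2}\Big)\le\Psi(w^\circ)\le\Psi^*\le\delta F_2\Big((1+\varepsilon)\frac{24b}{\pi^2}\Big).
$$

The maximum $\Psi^*$ is over all designs, including unbalanced ones. Part (b) covers the exponential and spherical kernels. Its condition asks only that the mean latent distance $c/\binom m2$ be at least $2D_0/m$. Part (c) covers the squared exponential and rational quadratic kernels, and Matérn kernels of smoothness greater than one. For these kernels $F_2(\kappa_2)<g(D)$, so the closed form in (b) does not extend to them.

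The theorem has the following more explicit consequences.

**Corollary 1.** *Let $m$, $l$, and $w^\circ$ be as in Theorem 1.*

*(i) For every $R$, both $\Psi(w^\circ)/\delta$ and $\Psi^*/\delta$ tend to $g(\infty)$ as $c/m^{3/2}\to\infty$, uniformly in $l$.*

*(ii) For a kernel as in (c), as $m,\delta\to\infty$ and uniformly in $c$,*
$$
\Psi(w^\circ)\sim\Psi^*\sim\frac{2l}m\min\Big\{g(\infty),\ \frac{24\,b\,c^2}{\pi^2m^3}\Big\}.
$$

*(iii) For $R(u)=e^{-u}$, we have $\Psi(w^\circ)=\Psi^*=\delta g(D)$ whenever $D\ge K/\sqrt\delta$, where $K$ is absolute. For the fractional Brownian model $g(u)=u^a$ with $0<a<1$, the same identity holds for every $c$ once $\delta$ exceeds a constant depending on $a$.*

*(iv) For Brownian motion or any GP, and for any ambiguity set invariant under relabeling, $\Psi(w^\circ)\ge\{1-(K_0+1)/\sqrt\delta\}\Psi^*$.*

By (i), when the mean latent distance is fixed and $m$ grows, an expanding design with just $l=2m$ is asymptotically optimal at its run size for every kernel. Part (ii) locates a sharp transition at $c=\pi m^{3/2}\sqrt{g(\infty)/(24b)}$. Part (iv) is a routine combination of (2) with symmetrization in the manner of Kiefer (1975). It shows that the same design is safe outside the setting of Theorem 1.

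### 3.2 Construction of expanding MOFAT designs

The core is built from copies of the complete graph and a regular graph with good expansion. The remaining comparisons are then assigned, one at a time, to a least-used pair. This preserves balance.

**Proposition 3.** *There are absolute constants $\eta\in(0,1]$ and $K_0$ such that an expanding design exists for all $m\ge5$ and $l\ge6m/5$.*

When $m$ divides $l$, the design equals its core and is connected and regular of degree $2l/m$. Traverse an Euler tour, and use the start and end of each edge as the levels of a base run and its OFAT partner. Each level then appears $l/m$ times in each role. The result therefore has the OFAT, uniformity, and majorization properties of Song and Joseph (2026).

The next result shows that the threshold $6m/5$ is sharp. It also gives the optimum at the smaller run sizes for concave $g$ and well-separated levels.

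**Proposition 4.** *Let $m\ge5$ and $m\le l<6m/5$, so that $\delta=2$. If $g$ is strictly increasing, then $\Psi^*<\delta g(D)$. If $g$ is concave and $3g(c/\lfloor m^2/4\rfloor)\ge2g(D)$, then*
$$
\Psi^*=2g\Big(\frac c{j(m-j)}\Big),\qquad 
j=\begin{cases}\lfloor m/2\rfloor,&l=m,\\ \big\lceil (3m-2l)/(3l-3m)\big\rceil,&l>m.\end{cases}
$$

## 4 Comparison with the cyclic design

For $l=rm$ with $r<m$, the construction of Song and Joseph (2026) compares level $s$ with $s+1,\dots,s+r$ modulo $m$. We call this design $w^{\rm cyc}$.

Take $m=8$, $l=16$, $R(u)=e^{-u}$, and $c=7$. Table 1 compares $w^{\rm cyc}$ with the design that uses the shifts $1$ and $3$. Both are balanced and uniform. By Proposition 1, their values are $2.126$ and $2.528$. The latter equals $\delta g(D)$ and is therefore optimal.

*Table 1: Smallest cut of each size, with the corresponding objective value in parentheses.*

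| Shifts | One level | Two levels | Three levels | Four levels |
|---|---|---|---|---|
| 1, 2 | 4 (2.528) | 6 (2.652) | 6 (2.237) | 6 (**2.126**) |
| 1, 3 | 4 (**2.528**) | 6 (2.652) | 8 (2.983) | 8 (2.835) |

For smooth kernels the gap is unbounded, because the cyclic design compares only nearby points when the levels lie in order on a circle.

**Proposition 5.** *For a kernel as in Theorem 1(c), $\Psi(w^{\rm cyc})\le16\pi^2b\,r^3c^2/m^5$. Consequently, if $r\ge2$ and $c/\binom m2$ are fixed and $m\to\infty$, then*
$$
\Psi(w^{\rm cyc})/\Psi^*=O(1/m),\qquad \Psi(w^\circ)/\Psi^*\to1.
$$

## 5 Conclusion

Even pair counts do not by themselves make a robust screening design. Adding an expansion property gives a single design that is exactly optimal for rough kernels above a mild separation threshold, and asymptotically optimal for smooth kernels.

Several questions remain. We have not found the exact Brownian optimum at general run sizes, and Proposition 2(b) shows that it requires unbalanced designs. For smooth kernels with $l/m$ bounded, the penalty in $F_2$ is determined only up to a constant factor. Finally, our existence proof uses random regular graphs and does not optimize the constants. A closed-form construction with good constants would be useful in software.

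## Supplementary Materials

### S1. Proof of Proposition 1

Place $S$ and its complement at two points at distance $c/\{|S|(m-|S|)\}$. This configuration has total distance $c$, which gives the inequality.

On a line, the vector of pairwise distances is a nonnegative combination of cut indicators, one for each gap between consecutive points. The same holds in the plane, because
$$
\|x\|=\tfrac\pi2\,\mathbb E|\langle x,\theta\rangle| \tag{3}
$$
for a uniform unit vector $\theta$. A distance vector with sum $c$ is therefore a convex combination of the distance vectors of the two-point configurations above. For concave $g$, Jensen's inequality gives equality. ∎

### S2. Proof of Proposition 2

Write $\phi(w)=\min_S w(\partial S)/\{|S|(m-|S|)\}$, so that $\Psi=c\phi$. A balanced design has the form $qK_m+G$, where $K_m$ is the complete graph and $G$ is simple with $e$ edges. It satisfies $\phi(qK_m+G)=q+\phi(G)$.

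(a) Suppose that some design has $\phi(w)>q$. Then the integer array $w(s,t)-q$ has total $e$, and all its cuts are at least one. In particular it has a positive entry. Merge the two levels of that entry and discard the entry. All cuts remain at least one, and the total falls by at least one. After $m-1$ such steps the total is zero, so $e\ge m-1$. Thus all balanced designs are optimal when $e\le m-2$.

If $m-1\le e\le\binom{m-1}2$, then $G$ can be connected or disconnected, and the two choices have different values.

It remains to take $e=\binom m2-f$ with $1\le f\le m-2$. Let $f\ge2$. Deleting a star with $f$ edges from $K_m$ gives $\phi(G)\le1-f/(m-1)$. Deleting $f$ edges with no common vertex gives
$$
\phi(G)\ge1-\max\Big\{\frac{f-1}{m-1},\frac f{2(m-2)}\Big\}>1-\frac f{m-1}.
$$
For $f=1$, every balanced design has $\phi=q+1-1/(m-1)$. This is optimal, since every design has a degree at most $(q+1)(m-1)-1$.

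(b) The complete tripartite graph $K_{n,n,n}$ with doubled edges has $6n^2$ edges and $\lambda=4n$. By (2), it has $\phi\ge4/3$.

A balanced design is $K_m+G$, where $G$ has average degree $n+1$ and density $p>1/3$. If it is optimal, then $\phi(G)\ge1/3$, so every degree of $G$ is at least $n$. The degrees in a set $U$ then sum to at most $n|U|+m$. Hence the number $e(U)$ of edges inside $U$ satisfies
$$
2e(U)\le n|U|+m-\tfrac13|U|(m-|U|)=m+\tfrac13|U|^2 .
$$
It follows that $e(U)-p\binom{|U|}2\le m$ for every $U$.

Theorem 1.2 of Räty, Sudakov, and Tomon (2023) states that, for large $m$, a graph on $m$ vertices with average degree $d\in[m^{4/5},0.4m]$ has a set $U$ with $e(U)-p\binom{|U|}2\ge c_1d^{1/4}m/\log m$, where $c_1>0$ is absolute. This is a contradiction for large $n$. ∎

### S3. Proof of Theorem 1

Constants denoted by $K$ depend only on $R$ and $a$.

**Step 1: Upper bounds in (a).** Take any design and a level $v$ of degree at most $\delta$. Fix $\rho\in[0,D]$. Split the other levels as evenly as possible between two points at distance
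$$
\tau=\frac{(m-1)\rho}{\lfloor(m-1)^2/4\rfloor}\le\frac{6\rho}m .
$$
Place $v$ at distance $\max(D-\rho,\tau/2)$ from both points. The total distance is at least $c$, and the objective is at most $\delta g(D-\rho)+l\,g(\tau)$.

Taking $\rho=0$ gives $\Psi^*\le\delta g(D)$. Since $l\le\delta m$, the bound $g(u)\le b_2u^a$ gives $\Psi^*\le\delta F_a(6^ab_2)$.

**Step 2: Deleting a level preserves expansion.** Let $w$ be the core of $w^\circ$. Since $\Psi(w^\circ)\ge\Psi(w)$, it suffices to prove the lower bounds for $w$.

Let $v$ be any level, and partition the other levels into nonempty sets $S$ and $S'$ with $|S|\le|S'|$. By (E1), (E2), and $\delta\ge2$, the number of edges between $S$ and $S'$ is
$$
\tfrac12\{w(\partial S)+w(\partial S')-\deg v\}\ge\tfrac12\{w(\partial S)-1\}\ge\tfrac14w(\partial S)\ge\tfrac14\eta\delta|S| .
$$

We use the discrete Cheeger inequality (Mohar, 1989). If a multigraph has maximum degree $\Delta$, and every set $S$ of at most half its vertices has cut at least $h|S|$, then $\lambda\ge h^2/(2\Delta)$. With $\gamma=\eta^2/64$, this gives
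$$
\lambda(w)\ge\gamma\delta,\qquad \lambda(w-v)\ge\gamma\delta\quad\text{for every }v. \tag{4}
$$

**Step 3: At most one level is remote.** Fix a configuration $z$ with total distance $c$, and let $E$ be its objective value under $w$. We may assume $E\le\delta g(\infty)$, because otherwise $E$ exceeds $\delta F_a(\kappa)$ for every $\kappa$.

By (2) and (4), $\sum_{s<t}g(\|z_s-z_t\|)\le m/\gamma$. Some level $p$ therefore has $\sum_sg(\|z_s-z_p\|)\le2/\gamma$. Thus at most $N=2/\{\gamma g(1)\}$ levels lie outside the open unit disc about $z_p$.

Choose $T\ge2$ with $(1+\eta)g(T)>g(\infty)$, and link two levels if their distance is less than $T$. If a union $S$ of linked components defined a nontrivial cut, then
$$
E\ge w(\partial S)g(T)\ge(1+\eta)\delta g(T)>\delta g(\infty).
$$
So no such union exists, and one component has at least $m-1$ levels.

A shortest chain of links contains at most two levels from the disc, since these are pairwise linked. It contains at most $N$ other levels. The large component therefore has diameter at most $B=(N+1)T$. Let $v$ be the level outside it, or any level if there is none.

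Let $E'$ be the part of $E$ from pairs avoiding $v$, and let $\sum'$ denote a sum over such pairs. By (2) and (4) for $w-v$, there is a level $o\ne v$ whose distances $x_s=\|z_s-z_o\|$ satisfy
$$
\sum_{s\ne v}g(x_s)\le \frac{2E'}{\gamma\delta}.
$$
On $[0,B]$ we have $g(x)\ge b_1(x/B)^a$. Hence
$$
\sum_{s\ne v}x_s^a\le KE'/\delta. \tag{5}
$$

**Step 4: Lower bound in (a).** Define
$$
\rho_z=\frac1{m-1}{\sum}'\|z_s-z_t\|+2\max_{s\ne v}x_s .
$$
The average of $\|z_v-z_t\|$ over $t\ne v$ equals $D$ minus the first term. Each of these distances differs from the average by at most the second term. So all of them are at least $D-\rho_z$, and
$$
E\ge\delta\,g\big((D-\rho_z)_+\big)+E'.
$$
Taking $\rho=\min(\rho_z,D)$ in the definition of $F_a$, we conclude that
$$
E'\ge\delta\kappa m^{1-a}\rho_z^a\quad\Longrightarrow\quad E\ge\delta F_a(\kappa). \tag{6}
$$
The triangle inequality gives $\rho_z\le3\sum_{s\ne v}x_s$. Hölder's inequality and (5) then give $\rho_z^a\le3^aKm^{a-1}E'/\delta$. Thus (6) applies with $\kappa_1=1/(3^aK)$.

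**Step 5: Proof of (b).** Under either hypothesis, part (a) applies with $a=1$, and the Lipschitz constant of $g$ on $[u,\infty)$ tends to zero as $u\to\infty$. For convex $R$, both facts follow from the concavity and boundedness of $g$.

Choose $u_1$ such that $g$ is $\kappa_1$-Lipschitz on $[u_1,\infty)$, and put $D_0=u_1+1/\kappa_1$. Let $D\ge D_0$. If $\rho\ge1/\kappa_1$, then $\kappa_1\rho\ge1\ge g(D)$. If $\rho<1/\kappa_1$, then $g(D-\rho)+\kappa_1\rho\ge g(D)$ by the Lipschitz bound. Hence $F_1(\kappa_1)=g(D)$, and the bounds in (a) coincide.

**Step 6: Lower bound in (c).** We first extend Glasser's (1962) inequality for the mean difference to the plane. For reals $y_1\le\dots\le y_n$, the Cauchy–Schwarz inequality gives
$$
\sum_{s<t}|y_s-y_t|=\sum_i(2i-n-1)(y_i-\bar y)\le\frac n{\sqrt3}\Big\{\sum_{s<t}(y_s-y_t)^2\Big\}^{1/2}.
$$
Apply this to the projections of $n$ planar points. By (3), Jensen's inequality, and $\mathbb E\langle x,\theta\rangle^2=\|x\|^2/2$,
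$$
\sum_{s<t}\|z_s-z_t\|\le\frac{\pi n}{\sqrt{24}}\Big\{\sum_{s<t}\|z_s-z_t\|^2\Big\}^{1/2}. \tag{7}
$$

Next we sharpen (4). The Laplacian of $w-v$ is a principal submatrix of the Laplacian of $w$, minus the diagonal matrix with entries $w(v,t)$. By eigenvalue interlacing, (E3), and balance,
$$
\lambda(w-v)\ge\lambda(w)-\max_tw(v,t)\ge\delta-K_0\sqrt\delta-1-\frac{\delta+1}{m-1}=(1-o(1))\delta \tag{8}
$$
as $m,\delta\to\infty$.

Fix $\xi\in(0,1)$, and choose $u_0>0$ such that $g(u)\ge(1-\xi)bu^2$ on $[0,2u_0]$. Let $J=\{s\ne v:x_s>u_0\}$ and $Y=E'/\delta\le1$. By (5) with $a=2$,
$$
\max_{s\ne v}x_s\le\sqrt{KY},\qquad\sum_{s\in J}x_s\le KY/u_0\le K\sqrt Y/u_0 .
$$
The pairs meeting $J$ contribute at most $2(m-2)\sum_{s\in J}x_s$ to $\sum'\|z_s-z_t\|$. All other pairs in that sum have length at most $2u_0$. By (2), their squared lengths sum to at most
$$
\frac{(m-1)E'}{(1-\xi)b\,\lambda(w-v)}.
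$$
Applying (7) to the levels outside $J\cup\{v\}$, we obtain
$$
\rho_z\le\left\{\frac\pi{\sqrt{24(1-\xi)b}}\sqrt{\frac\delta{\lambda(w-v)}}+\frac{2K/u_0+2\sqrt K}{\sqrt m}\right\}\sqrt{mY}.
$$
Choose $\xi$ small, and then $m$ and $\delta$ large. By (8), $Y\ge(1-\varepsilon)(24b/\pi^2)\rho_z^2/m$. Now (6) gives the lower bound.

**Step 7: Upper bound in (c).** Let $X$ and $X'$ be independent planar projections of uniform points on the unit sphere in $\mathbb R^3$. Laws of this form also arise as equilibria of power-law interactions (Carrillo and Huang, 2017). Every one-dimensional projection of $X$ is uniform on $[-1,1]$. Using (3), we get
$$
\mathbb E\|X-X'\|=\pi/3,\qquad \mathbb E\|X-X'\|^2=4/3.
$$
By the law of large numbers, there are $m-1$ points $y_s$ in the unit disc whose mean pairwise distance is $\pi/3+o(1)$ and whose mean squared pairwise distance is $4/3+o(1)$.

Take any design, a level $v$ of degree at most $\delta$, and $\rho\in[0,D]$. Define $\tau$ by
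$$
\tau\Big\{\frac1{m-1}\sum_{s<t}\|y_s-y_t\|-2\Big\}=\rho,\qquad\text{so that}\qquad\tau=(1+o(1))\frac{6\rho}{\pi m}.
$$
Assign the other levels to the points $\tau y_s$ by a uniformly random bijection. Place $v$ at distance $(D-\rho-\tau)_+$ from the origin.

The distances from $v$ lie between $D-\rho-2\tau$ and $\max(D-\rho,\tau)$, so the total distance is at least $c$. By (1) and $l\le(\delta+1)m/2$, the expected objective is at most
$$
\delta g(D-\rho)+\delta b\tau^2+l\,b\tau^2\{4/3+o(1)\}
\le\delta\Big\{g(D-\rho)+(1+o(1))\frac{24b}{\pi^2}\frac{\rho^2}m\Big\}.
$$
The $o(1)$ terms do not depend on $\rho$, $c$, or the design. Taking the infimum over $\rho$ completes the proof. ∎

### S4. Proof of Corollary 1

(i) If $\rho\ge\sqrt{m/\kappa_1}$, the penalty in $F_2(\kappa_1)$ is at least one. Hence
$$
F_2(\kappa_1)\ge g\big((D-\sqrt{m/\kappa_1})_+\big),
$$
and the right side tends to $g(\infty)$.

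(ii) By Theorem 1(c), it suffices to show that $F_2(\kappa)\sim\min\{g(\infty),\kappa D^2/m\}$ for fixed $\kappa$, uniformly in $D$. The choices $\rho=0$ and $\rho=D$ give the upper bound.

For the lower bound, fix $\xi\in(0,1)$. If $\rho\ge(1-\xi)D$, the penalty is at least $(1-\xi)^2\kappa D^2/m$. Otherwise $g(D-\rho)\ge g(\xi D)$. This is at least $(1-\xi)g(\infty)$ when $D$ exceeds some $D_\xi$. When $D\le D_\xi$ and $m$ is large, it is at least $\kappa D^2/m$ by (1).

(iii) For a nontrivial cut, put $k=|S|(m-|S|)/(m-1)\ge3/2$. By (2) and (E3), the core has $w(\partial S)\ge(\delta-K_0\sqrt\delta)k$. For concave $g$, the function $k\,g(D/k)$ is nondecreasing in $k$. Proposition 1 therefore gives $\Psi(w^\circ)=\Psi^*=\delta g(D)$ whenever
$$
(1-K_0/\sqrt\delta)\,Q(D)\ge1,\qquad\text{where } Q(D)=\frac{3g(2D/3)}{2g(D)}.
$$
For $g(u)=u^a$, we have $Q=(3/2)^{1-a}>1$, which proves the second claim.

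For $g(u)=1-e^{-u}$, the function $Q$ is continuous and exceeds one. It equals $1+D/6+O(D^2)$ near zero and tends to $3/2$ at infinity. So $Q(D)\ge1+c_2\min(D,1)$ for an absolute $c_2>0$. This proves the first claim for large $\delta$. For bounded $\delta$, use Theorem 1(b) and enlarge $K$.

(iv) Let $M$ be the infimum of $\sum_{s<t}g(\|z_s-z_t\|)$ over the ambiguity set. Averaging over relabelings gives
$$
\Psi^*\le lM\Big/\binom m2\le\frac{(\delta+1)M}{m-1}.
$$
By (2) and (E3), $\Psi(w^\circ)\ge(\delta-K_0\sqrt\delta)M/(m-1)$. The claim follows. ∎

### S5. Proof of Proposition 3

It suffices to construct a core with at most $l$ edges. For $\delta\ge3$, the core will have $\lceil\delta m/2\rceil\le l$ edges. Write $\delta=q(m-1)+e$ with $0\le e\le m-2$.

Parity is handled by the standard operation of *pinching*. A simple $e$-regular graph with $e$ odd has a matching of $(e+1)/2$ edges, because a maximal matching covers either all vertices or all neighbors of some vertex. Delete such a matching and join its ends to a new vertex. The result is simple. The new vertex has degree $e+1$, and the other degrees are unchanged.

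**Case 1: $\delta$ is large.** A uniformly random simple $e$-regular graph on $n$ vertices, with $e\le n/2$, has all nontrivial adjacency eigenvalues $O(\sqrt e)$ in absolute value, with probability tending to one. This is due to Cook, Goldstein, and Johnson (2018) for $e\le n^{2/3}$, and to Tikhomirov and Youssef (2019) for larger $e$.

Take complements for $e>n/2$, and enlarge the constant to cover small $n$. Then for all $e<n$ with $en$ even, some simple $e$-regular graph on $n$ vertices has second largest adjacency eigenvalue $O(\sqrt e)$, with an absolute constant.

Let $G$ be such a graph on $m$ vertices if $em$ is even. Otherwise, pinch such a graph on $m-1$ vertices. Pinching adds an isolated vertex and then perturbs the adjacency matrix by a matrix of norm at most $1+\sqrt{e+1}$. In both cases, Weyl's inequality gives $\lambda(G)\ge e-O(\sqrt e)$.

The multigraph $w=qK_m+G$ is balanced, satisfies (E1), and has $\lambda(w)=qm+\lambda(G)$. It therefore satisfies (E3) with an absolute constant $K_1$.

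Fix an integer $\delta_0\ge\max(4,100K_1^2)$, and let $\delta\ge\delta_0$. For $2\le k=|S|\le m/2$, inequality (2) gives
$$
w(\partial S)\ge0.9\,\delta\,\frac{k(m-k)}{m-1}\ge0.9\,\delta\Big(1+\frac{k-1}3\Big)\ge\delta\Big(1+\frac{k-1}5\Big).
$$
This proves (E2).

**Reduction for $\delta<\delta_0$.** Taking $K_0=\sqrt{\delta_0}\ge K_1$ makes (E3) automatic. For (E2), it is enough to establish two properties:

- (A) every nontrivial cut has size at least $\delta+1$;
- (B) $w(\partial S)\ge h|S|$ for $|S|\le m/2$, where $h\in(0,1]$ is absolute.

Indeed, take $\eta=h/(2\delta_0^2)$. Use (A) when $2\le|S|\le2\delta_0/h$, and use (B) for larger sets.

Pinching a $\delta$-regular graph preserves (A), and it preserves (B) with $h/2$ in place of $h$. To see this, note that the cut of a set of old vertices does not decrease. The only new nontrivial cuts isolate the new vertex together with one old vertex, and they have size at least $2\delta-1$.

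**Case 2: $3\le\delta<\delta_0$ and $m$ is large.** Take a random $\delta$-regular graph on $m$ or $m-1$ vertices, according to parity. With probability tending to one, it satisfies (B) (Bollobás, 1988). With probability tending to one, no set of $k\le\delta_0/h$ vertices spans more than $k$ edges. It is also triangle-free with probability bounded away from zero. The last two facts are in Wormald (1999).

Choose a graph with all three properties. Sets of size $2$, of size $3$, and of size between $4$ and $\delta_0/h$ have cuts of at least $2\delta-2$, $3\delta-4$, and $4\delta-8$, respectively. Each bound is at least $\delta+1$. Larger sets with at most half the vertices are covered by (B). Thus (A) holds, and we pinch if necessary.

**Case 3: $3\le\delta<\delta_0$ and $m$ is bounded.** Here (B) follows from connectedness, so only (A) is needed.

We use the circulant graphs of Harary (1962). For $e<n$ with $en$ even, take the shifts $\pm1,\dots,\pm r$ on $\mathbb Z_n$, where $r=\lfloor e/2\rfloor$. Add the shift $n/2$ if $e$ is odd. We claim that for $e\ge3$, every nontrivial cut has size at least $e+1$.

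Put $n_i=|(S+i)\setminus S|$. The shifts $\pm i$ with $i\le r$ contribute $2n_i$ to the cut, and the shift $n/2$ contributes $n_{n/2}$.

If $n_1=1$, then $S$ is an arc and $n_i\ge2$ for $2\le i\le n/2$. The cut is then at least $2e-2\ge e+1$.

If $n_1\ge2$, the triangle inequality for symmetric differences gives $n_i+n_{i+1}\ge n_1\ge2$. When $r\ge2$ we also have $n_1+n_2\ge3$, since $n_2=0$ forces $n_1=n/2\ge3$. Grouping consecutive terms gives $n_1+\dots+n_r\ge r+1$. The cut is then at least $2r+2\ge e+1$, and the claim follows.

Let $G$ be this circulant on $m$ vertices, or the pinched circulant on $m-1$ vertices if $em$ is odd. If $q=0$, then $G$ satisfies (A). If $q\ge1$, note that every cut of $G$ is at least $e-1$, including when $e\le2$. Every nontrivial cut of $qK_m+G$ is then at least
$$
2q(m-2)+e-1=\delta+q(m-3)-1\ge\delta+1 .
$$

**Case 4: $\delta=2$.** Put $k=l-m$, so that $m/5\le k<m/2$. Let $H$ be a cubic multigraph on $2k$ vertices that satisfies (B) and has all cuts at least three. We use a triple edge for $k=1$, the complete graph on four vertices for $k=2$, and the graph from Case 2 or 3 otherwise.

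Subdivide $m-2k\le3k$ of the edges of $H$ once each. Subdivided cubic graphs are used similarly by Bauer et al. (1985). The result $w$ is simple and has $m$ vertices and $l$ edges.

A cut that separates two vertices of $H$ has size at least three. Any other nontrivial cut isolates at least two subdivision vertices and has size at least four. This gives (A).

For (B), let $S_H$ be the set of vertices of $H$ in $S$. Each subdivision vertex in $S$ is adjacent to $S_H$ or lies on a cut edge. Hence $|S|\le4|S_H|+w(\partial S)$, and the same holds for the complement. The cut of $S_H$ in $H$ is at most $w(\partial S)$. Therefore
$$
\min(|S|,m-|S|)\le(4/h+1)\,w(\partial S).
$$
This is (B) with a smaller absolute constant. ∎

### S6. Proof of Proposition 4

Put $k=l-m$, and note that $2\le j\le m/2$. We show that every design has either a cut of size at most one, or a set of $j$ levels with cut two.

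Suppose that all cuts are at least two. If $k=0$, the design is a cycle and the assertion is clear. If $k\ge1$, the number $n$ of levels of degree at least three satisfies $1\le n\le2k$. The edges split into $n+k$ paths, possibly closed, whose ends are such levels and whose interior levels have degree two. One path has at least
$$
\frac{m-n}{n+k}\ge\frac{m-2k}{3k}
$$
interior levels. Any $j$ consecutive interior levels of that path have cut two.

Proposition 1 now gives
$$
\Psi^*\le\max\Big\{g(D),\ 2g\Big(\frac c{j(m-j)}\Big)\Big\}.
$$
This proves the first claim and the upper bound in the second.

For attainment, use the cycle if $k=0$. Otherwise, take the cubic multigraph $H$ on $2k$ vertices described in Case 4, and distribute $m-2k$ subdivision vertices as evenly as possible over its edges. A cut of size two then isolates at most $j$ levels. Every other cut has size at least three, and so has objective value at least $3g(c/\lfloor m^2/4\rfloor)\ge2g(D)$. The equality in Proposition 1 completes the proof. ∎

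### S7. Proof of Proposition 5

Place the levels in order at the vertices of a regular $m$-gon of circumradius $\tau$. The total distance is $\tau m\cot\{\pi/(2m)\}\ge\tau m^2/2$, so it equals $c$ for some $\tau\le2c/m^2$.

Each of the $rm$ compared pairs then has length at most $2\pi r\tau/m\le4\pi rc/m^3$. The bound on $\Psi(w^{\rm cyc})$ follows from (1). The two ratios follow from Corollary 1(i). ∎
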